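\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\lb}{\bar\lambda}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Span}{sp}

\title{On inner calmness* of the multiplier mapping:\\ an elementary proof}
\author{Claude}
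\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Benko's theorem on the multiplier mapping of a metrically subregular constraint system. The theorem says that this mapping is inner semicompact for Clarke regular constraints, inner calm* in the fuzzy sense for convex polyhedral constraints, and, in the latter case, inner calm* in non-degenerate directions. We obtain the first assertion by convex separation. For the other two, we place the difference quotients of the multipliers in one finitely generated cone. The second assertion then follows because a linear image of this cone is closed, and the third because the linear map is injective on it. The proof needs no limiting normal cone calculus, no reduction lemma, no faces of critical cones and no Hoffman bound.
\end{abstract}

\section{Introduction}

The \emph{multiplier mapping} of a constraint system $\varphi(x)\in Q$ is given by
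\begin{equation}\label{eq:Lambda}
 \Lambda(x,x^*):=\{\lambda\in N_Q(\varphi(x))\mid \nabla\varphi(x)^T\lambda=x^*\}.
\end{equation}
It represents normals to the feasible set $C:=\varphi^{-1}(Q)$ by normals to $Q$. To differentiate the normal cone mapping $x\tto N_C(x)$, one has to select multipliers which converge along with $(x,x^*)$, if possible at a linear rate. This is delicate when the sets $\Lambda(x,x^*)$ are not singletons, and they need not even be bounded.

Benko \cite{Be21} introduced \emph{inner calmness*} and \emph{fuzzy inner calmness*} to describe such selections. His main result \cite[Theorem 3.9]{Be21} states when $\Lambda$ has these properties. Combined with a chain rule, it leads to formulas for the graphical derivative of $N_C$ of the kind found in \cite{BGO20,ChHi17,GO18}. Benko and Mehlitz \cite{BM22} have since developed the associated calculus further. We are not aware of a proof of the theorem other than the original one.

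That proof draws on a number of earlier results. Inner semicompactness is deduced from a normal cone estimate for general subregular multifunctions \cite[Proposition 4.1]{GO16} and from the pre-image rule for limiting normals. Fuzzy inner calmness* is shown along the lines of \cite[Theorem 5.3]{BGO20}. The reduction lemma moves the problem to the critical cone, a face of that cone is fixed, Hoffman's lemma supplies a bounded sequence of corrections, and the reduction lemma moves the result back. Finally, inner calmness* is derived from this construction by a case distinction and a uniform estimate for non-degenerate systems \cite[Proposition 2.14]{BGO20}.

Our aim is to show that none of these tools is needed. The main point is to work with the normal cone \emph{along the sequence} rather than with cones at the reference point. If $Q$ is convex polyhedral and $x_k\to\xb$, then $N_Q(\varphi(x_k))$ equals a fixed cone $N$ along a subsequence. Every element of $N$ is thus normal to $Q$ at every $\varphi(x_k)$, and there is no complementarity condition to keep track of. If multipliers $\lambda_k\in N$ converge to $\lb$, their difference quotients lie in the finitely generated cone $N+\R\lb$. Both calmness assertions can be read off from this. Convergent multipliers, in turn, come from a separation argument, because the assumed regularity of $Q$ makes the linearized system convex.

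Several ingredients have precedents. The multiplier bound in Lemma~\ref{lem:bound} is known, even without regularity; see \cite[Theorem 3]{GY17}, \cite[Proposition 4.1]{GO16} and the related arguments in \cite{ChHi17,HJO02}. Passing subregularity to a linearization is familiar from \cite{Gf11,HO05}, and Mohammadi and Mordukhovich \cite{MM21} obtain bounded multipliers for convex $Q$ from tangential calculus and convex duality. Difference quotients of multipliers are treated by injectivity in the proof of \cite[Theorem 2]{GO18}, using the normal cone at the reference point and non-directional non-degeneracy. The expansion \eqref{eq:key} and the idea of altering $x_k^*$ by a higher-order term are retained from \cite{Be21,BGO20}. Fixing an active set and using the closedness of finitely generated cones is a standard polyhedral device, see e.g.\ \cite{TQY}. Our contribution is the resulting proof of the whole theorem.

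Section 2 collects the definitions and the four textbook facts that we use. The theorem is proved in Section 3. In Section 4 we check that the argument also covers the parametrized systems to which the theorem is applied in \cite{Be21}.

Our notation is as follows. Vectors carry the Euclidean norm and matrices the operator norm. We write $\B$ for the closed unit ball and $\Sp$ for the unit sphere. For a set $K$, its linear hull is $\Span K$ and its polar is $K^\circ:=\{p\mid\ip{p,v}\le0\ \forall\,v\in K\}$. A cone is \emph{finitely generated} if it consists of the nonnegative combinations of finitely many vectors.

\section{Preliminaries}

A sequence $x_k$ converges to $x$ \emph{from direction} $u$ if $x_k=x+t_ku_k$ with $t_k\downarrow0$ and $u_k\to u$. Let $\Omega$ be closed and $x\in\Omega$. The \emph{tangent cone} $T_\Omega(x)$ consists of the directions from which some sequence in $\Omega$ converges to $x$. The \emph{regular normal cone} is $\widehat N_\Omega(x):=T_\Omega(x)^\circ$. The \emph{limiting normal cone} $N_\Omega(x)$ consists of all limits of vectors $x_k^*\in\widehat N_\Omega(x_k)$ with $x_k\to x$. All three cones are empty at points outside $\Omega$.

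The set $\Omega$ is \emph{Clarke regular} at $x$ if $N_\Omega(x)=\widehat N_\Omega(x)$. Convex sets are Clarke regular, and for them $x^*\in N_\Omega(x)$ means that $x$ maximizes $\ip{x^*,\cdot}$ over $\Omega$.

We need the inner-type properties from \cite[Section 2]{Be21} only with respect to (wrt) the domain $\dom S:=\{y\mid S(y)\ne\emptyset\}$ of a set-valued mapping $S$.

\begin{definition}
Consider $S:\R^l\tto\R^m$, a point $\yb\in\R^l$ and the estimate
\begin{equation}\label{eq:calm}
 \norm{z_k-\bar z}\le c\,\norm{y_k-\yb}.
\end{equation}
At $\yb$ and wrt its domain, $S$ is called
\begin{itemize}
\item[(i)] \emph{inner semicompact} if every sequence $y_k\to\yb$ in $\dom S$ has a subsequence along which some $z_k\in S(y_k)$ converge;
\item[(ii)] \emph{inner calm* in the fuzzy sense} if the following holds for each $v\in\Sp$: whenever some sequence in $\dom S$ converges to $\yb$ from $v$, there is such a sequence $y_k$, possibly a different one, satisfying \eqref{eq:calm} for some $z_k\in S(y_k)$, $\bar z\in\R^m$ and $c>0$;
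\item[(iii)] \emph{inner calm* in direction} $v$ if there is $c>0$ such that every sequence $y_k\in\dom S$ converging to $\yb$ from $v$ has a subsequence along which \eqref{eq:calm} holds for some $z_k\in S(y_k)$ and $\bar z\in\R^m$.
\end{itemize}
\end{definition}

From now on, $Q\subset\R^m$ is closed, $\varphi:\R^n\to\R^m$ is continuously differentiable, $C=\varphi^{-1}(Q)$, and $\Lambda$ is given by \eqref{eq:Lambda}. The constraint mapping $\varphi(\cdot)-Q$ is \emph{metrically subregular} at $(\xb,0)$, where $\xb\in C$, if there are $\kappa>0$ and an open neighbourhood $U$ of $\xb$ with
\begin{equation}\label{eq:MS}
 \dist(z,C)\le\kappa\dist(\varphi(z),Q)\qquad\forall\,z\in U.
\end{equation}

\subsection{Elementary facts}

The following are the only results that we use without proof.
\begin{itemize}
\item[(F1)] If $\Omega$ is Clarke regular at $x\in\Omega$, then $T_\Omega(x)$ is a closed convex cone \cite[Corollary 6.30]{RW98}.
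\item[(F2)] (Separation.) If $E$ is nonempty, compact and convex and $\ip{x^*,w}\le\max_{e\in E}\ip{e,w}$ for all $w$, then $x^*\in E$ \cite[Theorem 13.1]{Ro70}.
\item[(F3)] (Projection.) If $T$ is a closed convex cone, every vector can be written as $v+p$ with $v\in T$, $p\in T^\circ$ and $\ip{v,p}=0$ \cite[Exercise 12.22]{RW98}.
\item[(F4)] The normal cone to a convex polyhedral set $\{y\mid\ip{a_i,y}\le b_i,\ i=1,\dots,q\}$ at one of its points is generated by the vectors $a_i$ of the active inequalities \cite[Theorem 6.46]{RW98}. Finitely generated cones are closed \cite[Theorem 19.1]{Ro70}.
\end{itemize}

\section{Inner semicompactness and inner calmness* of the multiplier mapping}

We first show that a multiplier, if there is one, can be chosen of controlled size.

\begin{lemma}\label{lem:bound}
Let \eqref{eq:MS} hold on an open set $U$, let $x\in C\cap U$, and let $Q$ be Clarke regular at $\varphi(x)$. If $\Lambda(x,x^*)$ is nonempty, then it contains some $\lambda$ with $\norm{\lambda}\le\kappa\norm{x^*}$.
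\end{lemma}

\begin{proof}
Put $A:=\nabla\varphi(x)$, $T:=T_Q(\varphi(x))$ and $r:=\kappa\norm{x^*}$. By regularity, $N_Q(\varphi(x))=T^\circ$, so $x^*\in A^TT^\circ$. Since $A$ maps $T_C(x)$ into $T$, this gives $x^*\in T_C(x)^\circ$. We have to show that $x^*$ belongs to the compact convex set $A^T(T^\circ\cap r\B)$. By (F2), it suffices to find, for each $w\in\R^n$, some $\mu\in T^\circ\cap r\B$ with $\ip{x^*,w}\le\ip{\mu,Aw}$.

By (F1) and (F3), $Aw=v+p$ with $v\in T$, $p\in T^\circ$ and $\ip{v,p}=0$. Take $t_k\downarrow0$ and $v_k\to v$ with $\varphi(x)+t_kv_k\in Q$, and let $x+t_kw_k$ be a point of $C$ nearest to $x+t_kw$. For large $k$, \eqref{eq:MS} yields
\[
 \norm{w-w_k}\le\kappa\Big\|\frac{\varphi(x+t_kw)-\varphi(x)}{t_k}-v_k\Big\|\longrightarrow\kappa\norm{p}.
\]
Hence $w_k$ has a cluster point $w'\in T_C(x)$ with $\norm{w-w'}\le\kappa\norm{p}$. Therefore
\[
 \ip{x^*,w}\le\ip{x^*,w-w'}\le r\norm{p}=\ip{\mu,Aw},
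\]
where $\mu:=rp/\norm{p}$ if $p\neq0$ and $\mu:=0$ otherwise.
\end{proof}

The next statement is \cite[Theorem 3.9]{Be21}.

\begin{theorem}[Benko]\label{thm:main}
Let $\varphi$ be twice continuously differentiable, let $(\xb,\xb^*)\in\gph N_C$, and let $\varphi(\cdot)-Q$ be metrically subregular at $(\xb,0)$. Then the following hold at $(\xb,\xb^*)$ wrt $\dom\Lambda$.
\begin{itemize}
\item[(i)] If $Q$ is Clarke regular near $\varphi(\xb)$, then $\Lambda$ is inner semicompact.
\item[(ii)] If $Q$ is convex polyhedral, then $\Lambda$ is inner calm* in the fuzzy sense.
\item[(iii)] If $Q$ is convex polyhedral, $(u,u^*)\in\Sp$, and the system is non-degenerate at $\xb$ in direction $u$, that is,
\begin{equation}\label{eq:ND}
 \nabla\varphi(\xb)^T\ \text{ is injective on }\ L:=\Span N_{T_Q(\varphi(\xb))}(\nabla\varphi(\xb)u),
\end{equation}
then $\Lambda$ is inner calm* in direction $(u,u^*)$.
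\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $(x_k,x_k^*)\to(\xb,\xb^*)$ in $\dom\Lambda$. For large $k$, Lemma~\ref{lem:bound} gives $\lambda_k\in\Lambda(x_k,x_k^*)$ with $\norm{\lambda_k}\le\kappa\norm{x_k^*}$. This bounded sequence has a convergent subsequence.

\smallskip
For the other two claims, let $Q$ be convex polyhedral, let $(u,u^*)\in\Sp$, and consider
\[
 (x_k,x_k^*)=(\xb,\xb^*)+t_k(u_k,u_k^*)\in\dom\Lambda,\qquad t_k\downarrow0,\quad (u_k,u_k^*)\to(u,u^*).
\]
If there is no such sequence, nothing is required in this direction. By (F4), $Q$ has only finitely many normal cones. Using this and (i), we pass to a subsequence along which
\[
 N_Q(\varphi(x_k))=N\ \text{ does not depend on }k,\qquad \Lambda(x_k,x_k^*)\ni\lambda_k\to\lb .
\]
Put $A:=\nabla\varphi(\xb)$ and write $\nabla\varphi(x_k)=A+t_kH_k$. Then $H_k$ converges to the derivative $H$ of $\nabla\varphi$ at $\xb$ in direction $u$. We have $\lambda_k\in N$ and $(A+t_kH_k)^T\lambda_k=\xb^*+t_ku_k^*$, so in the limit $\lb\in N$ and $A^T\lb=\xb^*$. Subtracting the two equations gives
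\begin{equation}\label{eq:key}
 A^T\,\frac{\lambda_k-\lb}{t_k}=u_k^*-H_k^T\lambda_k\longrightarrow u^*-H^T\lb=:d.
\end{equation}

(ii) The left-hand side of \eqref{eq:key} lies in the cone $A^T(N+\R\lb)$, which is finitely generated and hence closed. Thus $d=A^T\eta$ for some $\eta=\mu+s\lb$ with $\mu\in N$ and $s\in\R$. For large $k$,
\[
 \tilde\lambda_k:=\lb+t_k\eta=(1+st_k)\lb+t_k\mu\in N=N_Q(\varphi(x_k)).
\]
Consequently, $\tilde\lambda_k\in\Lambda(x_k,\tilde x_k^*)$ for
\[
 \tilde x_k^*:=(A+t_kH_k)^T\tilde\lambda_k=\xb^*+t_k\big(d+H_k^T\tilde\lambda_k\big).
\]
The last bracket tends to $u^*$, so $(x_k,\tilde x_k^*)$ converges to $(\xb,\xb^*)$ from $(u,u^*)$, at distance $t_k(1+o(1))$. As $\norm{\tilde\lambda_k-\lb}=t_k\norm{\eta}$, estimate \eqref{eq:calm} holds with any $c>\norm{\eta}$ once finitely many terms are discarded.

\smallskip
(iii) We claim that $N\subset L$. Let $\mu\in N$. Every $\varphi(x_k)$ maximizes $\ip{\mu,\cdot}$ over $Q$, and hence so does the limit $\varphi(\xb)$. Thus $\ip{\mu,\cdot}$ is nonpositive on $T_Q(\varphi(\xb))$ and vanishes at the tangent vector
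\[
 \nabla\varphi(\xb)u=\lim_{k\to\infty}\frac{\varphi(x_k)-\varphi(\xb)}{t_k}.
\]
This means that $\mu\in N_{T_Q(\varphi(\xb))}(\nabla\varphi(\xb)u)\subset L$, as claimed.

By \eqref{eq:ND}, there is $\alpha>0$, depending only on $A$ and $L$, with $\norm{\mu}\le\alpha\norm{A^T\mu}$ for all $\mu\in L$. We apply this to $\lambda_k-\lb$ and to $\lb$, and obtain from \eqref{eq:key} that
\[
 \limsup_{k\to\infty}\frac{\norm{\lambda_k-\lb}}{t_k}\le\alpha\norm{d}\le\alpha\big(\norm{u^*}+\alpha\norm{H}\norm{\xb^*}\big).
\]
The number on the right does not depend on the sequence. Since $\norm{(u_k,u_k^*)}\to1$, any larger number serves as $c$ in \eqref{eq:calm} for large $k$.
\end{proof}

\begin{remark}
Two further facts can be read off from the proofs.
\begin{enumerate}
\item The original proof of (i) also shows that $\dom\Lambda=\gph N_C$ locally. We did not need this, but it follows as well. The proof of Lemma~\ref{lem:bound} uses $\Lambda(x,x^*)\neq\emptyset$ only to get $x^*\in\widehat N_C(x)$, so these two conditions are equivalent for $x$ near $\xb$. A limiting normal is a limit of regular ones, and a cluster point of their bounded multipliers is a multiplier for it.
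\item Assertion (iii) holds without metric subregularity, which served only to bound $\lambda_k$. Indeed, the inclusion $N\subset L$ does not use it, and any $\lambda_k\in\Lambda(x_k,x_k^*)\subset L$ satisfies
$\norm{\lambda_k}\le\alpha\norm{A^T\lambda_k}\le\alpha\norm{x_k^*}+\alpha t_k\norm{H_k}\norm{\lambda_k}$.
Hence $\lambda_k$ is bounded.
\end{enumerate}
\end{remark}

The following example illustrates the construction in (ii). It also shows that the change from $x_k^*$ to $\tilde x_k^*$ cannot be avoided.

\begin{example}
Let $\varphi(x)=(x_3,\,x_3+x_1x_2)$ on $\R^3$, $Q=\R^2_-$, $\xb=0$ and $\xb^*=(0,0,1)$. Any point $x$ becomes feasible when $x_3$ is decreased by $\max\{\varphi_1(x),\varphi_2(x),0\}$, so \eqref{eq:MS} holds with $\kappa=1$. For $0<t<1$ put $x(t):=(t,0,0)$ and $x^*(t):=(0,t^{3/2},1)$. Then $\varphi(x(t))=0$ and $\nabla\varphi(x(t))^T\lambda=(0,t\lambda_2,\lambda_1+\lambda_2)$, whence
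\[
 \Lambda(x(t),x^*(t))=\{(1-\sqrt t,\sqrt t)\}.
\]
As $t\downarrow0$, the pair $(x(t),x^*(t))$ approaches $(\xb,\xb^*)$ from the direction $((1,0,0),0)$ at rate $t$, while its only multiplier approaches $\lb=(1,0)$ at rate $\sqrt t$. So $\Lambda$ is not inner calm* in this direction. In the proof of (ii) we have $N=\R^2_+$ and $d=0$. The choice $\eta=0$ replaces $x^*(t)$ by $(0,0,1)$, which has the constant multiplier $\lb$.
\end{example}

\section{Application: Parametrized constraints}

Section 5.2 of \cite{Be21} uses a variant of the theorem for the feasible sets
\[
 \Gamma(p,x):=\{z\in\R^n\mid g(p,x,z)\in D\},
\]
where $g$ is twice continuously differentiable and $D$ is convex polyhedral. Let $g(\bar p,\xb,\xb)\in D$ and assume that, for some $\kappa>0$,
\[
 \dist(z,\Gamma(p,x))\le\kappa\dist(g(p,x,z),D)\qquad\text{for all }(p,x,z)\text{ near }(\bar p,\xb,\xb).
\]
Write $y=(p,x)$, $\yb=(\bar p,\xb)$, $\tilde g(y):=g(p,x,x)$ and $\beta(y):=\nabla_zg(p,x,x)$, and define
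\[
 \widetilde\Lambda(y,x^*):=\{\lambda\in N_D(\tilde g(y))\mid\beta(y)^T\lambda=x^*\}.
\]

\begin{corollary}
At every point $(\yb,\xb^*)\in\dom\widetilde\Lambda$ and wrt its domain, $\widetilde\Lambda$ is inner semicompact and inner calm* in the fuzzy sense. It is inner calm* in direction $(v,u^*)\in\Sp$ if $\beta(\yb)^T$ is injective on $\Span N_{T_D(\tilde g(\yb))}(\nabla\tilde g(\yb)v)$.
\end{corollary}

\begin{proof}
Let $(y,x^*)\in\dom\widetilde\Lambda$ with $y=(p,x)$ near $\yb$. Lemma~\ref{lem:bound}, applied to $g(p,x,\cdot)$ at the point $x$, gives a multiplier of norm at most $\kappa\norm{x^*}$. This proves inner semicompactness. The proofs of Theorem~\ref{thm:main}(ii) and (iii) do not use that the matrices $A$ and $A+t_kH_k$ are Jacobians of $\varphi$. They therefore apply with $\tilde g$, $D$, $y_k$, $v$ in place of $\varphi$, $Q$, $x_k$, $u$, and with $A:=\beta(\yb)$ and $H_k:=(\beta(y_k)-A)/t_k$.
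\end{proof}

\section*{Final Remarks}

Each assumption has a separate role in the above proof. Subregularity and Clarke regularity bound the multipliers. Polyhedrality makes the normal cone constant along a subsequence and makes $A^T(N+\R\lb)$ closed, so that the limit in \eqref{eq:key} has a preimage $\eta$ in $N+\R\lb$. Non-degeneracy bounds the original difference quotients, so that they need not be replaced by $\eta$. An extension of the argument to non-polyhedral sets would require substitutes for both uses of polyhedrality.

\end{document}
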